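# Strategyproof Facility Location in General Metric Spaces: When the Random Dictator Can Be Robustly Beaten

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider placing one facility in a metric space so as to minimize the sum of distances, subject to strategyproofness in expectation. The random dictator has approximation ratio $2-\frac2n$ in every nontrivial space. We characterize the classes of metric spaces in which it can be beaten *robustly*: for some $\varepsilon>0$, ratio $2-\varepsilon$ is attainable for all $n$ on every finite subspace, even after distances are distorted by a factor of $1+\varepsilon$. This is possible if and only if, on all finite subspaces, a ratio bounded away from 2 is attainable by rules that see a bounded number of random agents and ignore incentives. Both conditions are equivalent to the absence of arbitrarily large configurations that we call *shattered stars*. For every connected graph, with locations on vertices and worst-case edge lengths and $n$, we also bound the gap between 2 and the optimal ratio, from above and below, by inverse polynomials in one graph parameter.

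## 1 Introduction

In facility location, $n$ agents report points of a metric space, and a mechanism chooses the site of a facility. Each agent wants it nearby. The designer wants a small sum of distances, and needs truthful reporting to be a dominant strategy. Since the work of Procaccia and Tennenholtz [18], this has been the standard test case for approximate mechanism design without money.

On lines and trees the median is strategyproof and optimal [16, 21]. A single cycle in a continuous network already forces deterministic mechanisms to be dictatorial on part of the domain [21]. Randomization helps: the *random dictator* (RD) has ratio at most $2-\frac2n$ everywhere [1].

Meir [14] improved on RD for three agents on a circle, and proved a lower bound of $\frac{13}{12}$ for general graphs. He asked whether RD is optimal in general, and whether some classes of graphs are harder than circles. For the circle, the upper bound has since dropped to $\frac74$ for odd $n$ [19], and to $\frac32$ for all $n$ (by Chan, Lin and Wang, as reported in [20]). Rogowski and Dziubiński [20] computed three-agent bounds for several small networks. In Euclidean spaces, ratios below 2 come from the coordinate-wise median [10] and its random rotation [4].

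Each of these mechanisms is built for one geometry. They do not tell us which property of a space allows RD to be beaten. We address that question.

More is known about the constrained variant, where agents may be located at points that cannot host the facility. There RD is optimal in the worst case, by arguments from voting theory [15, 9]. Those arguments do not apply directly to our problem, because a mechanism can reward an agent by occasionally choosing her own location.

### 1.1 Contribution

Our main result is the following equivalence. Formal definitions are in Section 2.

**Theorem 1.** *For any class $\mathcal C$ of metric spaces, the following are equivalent.*

*(a) There is $\varepsilon>0$ such that every $\varepsilon$-perturbed finite subspace of a member of $\mathcal C$ has, for every $n$, a strategyproof mechanism with ratio $2-\varepsilon$.*

*(b) There are $\varepsilon>0$ and $s$ such that every finite subspace of a member of $\mathcal C$ has, for every $n$, an $s$-sample rule (possibly manipulable) with ratio $2-\varepsilon$.*

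*(c) There is $k$ such that no member of $\mathcal C$ contains a shattered $k$-star.*

The positive direction uses one mechanism, the *Sampled Median* (SM). It is strategyproof in every proper metric space, and has ratio $2-\Omega(k^{-12})$ when there is no shattered $k$-star. This covers closed subsets of $\ell_p^d$ for fixed $1\le p<\infty$, uniformly in $d$, as well as proper doubling spaces and planar networks.

For graphs with worst-case edge lengths, neither subspaces nor perturbations are needed, and we obtain a rate. Let $\rho(G)$ be the supremum, over positive edge lengths and over $n$, of the optimal strategyproof ratio on the vertex set of $G$. Let $\kappa(G)$ be the least $h\ge5$ such that $K_{h,2^h}$ is not a minor of $G$.

**Theorem 2.** *There are absolute constants $c,C>0$ such that every finite connected graph $G$ satisfies*
$$c\,\kappa(G)^{-12}\le 2-\rho(G)\le C\,\kappa(G)^{-c}.$$

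Several ingredients have precedents. Nissim et al. [17] mix an almost truthful mechanism with a strictly truthful one. Sampling agents is studied in [3, 8], and sampling for medians without incentives in [11]. Chepoi et al. [6] relate shattering by balls to graph minors.

## 2 Preliminaries

A *domain* is a metric space $(X,d)$. We define mechanisms on *proper* spaces, those whose closed balls are compact. These include finite spaces, continuous networks and finite-dimensional normed spaces.

A *mechanism* maps each profile $\mathbf a\in X^n$ to a lottery over $X$. An agent's cost is her expected distance from the facility. The *social cost* is the sum of these costs, and $OPT(\mathbf a)=\min_z\sum_i d(a_i,z)$.

### 2.1 Mechanism Properties and Stars

A mechanism is *strategyproof* if no agent can lower her cost by misreporting, whatever the others report. It has *ratio* $\phi$ if its social cost is always at most $\phi\cdot OPT$. RD returns the report of a uniformly random agent. An *$s$-sample rule* sees only the locations of $s$ agents drawn uniformly with replacement.

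An *$\varepsilon$-perturbed finite subspace* of $X$ is a finite set $Y\subseteq X$ with a metric $d'$ such that $d\le d'\le(1+\varepsilon)d$ on $Y$. The agents and the facility both lie in $Y$, and the mechanism knows $d'$.

**Definition 1.** A *shattered $k$-star* at scale $r>0$ consists of *leaves* $x_1,\dots,x_k$ and *centers* $z_A$, one for each $A\subseteq[k]$, such that

- $d(x_i,x_j)\ge(2-\frac1k)r$ for $i\ne j$;
- $d(x_i,z_A)\le(1+\frac1k)r$ for $i\in A$;
- $d(x_i,z_A)\ge(2-\frac1k)r$ for $i\notin A$.

The *star dimension* of $X$ is the least $k\ge10$ for which $X$ has no shattered $k$-star, or $\infty$ if there is no such $k$.

A shattered star contains shattered stars of all smaller sizes.

### 2.2 Two Known Results

A *partial labeling* of $[N]$ is a map to $\{0,1,*\}$. A family of partial labelings *shatters* $I\subseteq[N]$ if every map $I\to\{0,1\}$ is the restriction of a member. A *completion* replaces every $*$ by 0 or 1.

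**Fact A** (Alon, Hanneke, Holzman and Moran [2]). *If a family of partial labelings of $[N]$, $N\ge2$, shatters no set of size $k$, then some set of $\exp(O(k\log^2N))$ total labelings contains a completion of every member.*

**Fact B** (Hylland [12]; see Dutta, Peters and Sen [7]). *Consider finitely many expected-utility voters and a finite set of at least three alternatives. Allow every utility vector with maximum 1, minimum 0 and a unique best alternative. Suppose a lottery-valued rule is strategyproof, and selects an alternative with certainty whenever it is best for all voters. Then there are fixed probabilities $\lambda_i$ such that the rule draws voter $i$ with probability $\lambda_i$ and returns her best alternative.*

## 3 Spaces without Large Stars

### 3.1 The Sampled Median Mechanism

**Definition 2.** The *$(s,p)$-Sampled Median (SM) mechanism* runs RD with probability $1-p$. Otherwise it draws $s$ agents uniformly with replacement, with reports $x_1,\dots,x_s$. It draws independent weights $w_i\in[1,2]$ with density $1/(w\ln2)$, and returns a minimizer of $\sum_i w_i\,d(x_i,z)$. Ties are broken by a fixed measurable rule.

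The minimizer can jump when a report moves slightly. The random weights ensure that the expected gain from such jumps is small.

**Theorem 3.** *If $p\le\frac1{1+3s}$, then SM is strategyproof in every proper metric space.*

*Proof.* Consider one position in the sample, with true location $x$ and false report $\tilde x$. Fix the reports and weights in the other positions, and let $F(z)$ be their contribution to the objective. Define
$$V(w)=\min_z\{w\,d(x,z)+F(z)\},\qquad \tilde V(w)=\min_z\{w\,d(\tilde x,z)+F(z)\},$$
and let $z_w,\tilde z_w$ be the chosen minimizers.

Both functions are concave and Lipschitz on $[1,2]$. For almost every $w$ we have $V'(w)=d(x,z_w)$ and $\tilde V'(w)=d(\tilde x,\tilde z_w)$, and hence
$$V(w)\le w\,d(x,\tilde z_w)+F(\tilde z_w)=w\,d(x,\tilde z_w)+\tilde V(w)-w\tilde V'(w).$$
With $\psi=(V-\tilde V)/w$, this rearranges to
$$d(x,z_w)-d(x,\tilde z_w)\le w\,\psi'(w).$$
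The triangle inequality gives $|\psi|\le d(x,\tilde x)$. The expected gain is therefore at most $(\psi(2)-\psi(1))/\ln2\le3\,d(x,\tilde x)$.

An agent occupies $s/n$ positions in expectation. Changing them one at a time shows that she gains at most $3ps\,d(x,\tilde x)/n$ in the sampling branch. She loses $(1-p)\,d(x,\tilde x)/n$ in the RD branch, which is at least as much. ∎

### 3.2 Approximation

**Theorem 4.** *Let $X$ be proper with star dimension at most $k$. For a suitable $s=O(k^3\log^2k)$ and $p=1/(1+18ks^3)$, SM is strategyproof and has ratio $2-\frac p{2k}\le2-\Omega(k^{-12})$ for every $n$.*

*Proof.* Strategyproofness follows from Theorem 3. If $OPT=0$, then SM is optimal. Otherwise let $o$ be an optimal point and $r(x)=d(x,o)$. Scale so that $\mathbb E\,r(x)=1$ for a random agent $x$, and measure all costs per agent. Put $\varepsilon=1/k$ and
$$e(x,y)=r(x)+r(y)-d(x,y)\ge0.$$
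Let $\Delta=\mathbb E\,e(x,y)$ for two independent agents. Then RD costs $2-\Delta$. We show that the output $z$ of the sampling branch has expected cost at most
$$2-\varepsilon/2+18ks^3\Delta.\tag{1}$$
In the mixture the terms in $\Delta$ cancel, and the theorem follows.

Draw $s$ pairs of independent agents. In each pair a fair coin decides which is the *sampled point* $x_i$ and which is the *test point* $x_i'$. The expected cost of $z$ equals $\mathbb E\,\frac1s\sum_i d(x_i',z)$. Let $e^*$ be the largest value of $e$ between two of the $2s$ draws, so that $\mathbb E\,e^*\le2s^2\Delta$.

*Step 1: $z$ is almost as good as $o$ for every sampled point.* Let $g_i=d(x_i,z)-r(x_i)$. By the triangle inequality, any two of the numbers $g_j+e^*/2$ have a nonnegative sum. Thus at most one is negative, and since weights lie in $[1,2]$, any two others outweigh it. For $s\ge4$ this gives $\sum_{j\ne i}w_j(g_j+e^*/2)\ge0$ for each $i$. Optimality of $z$ gives $\sum_jw_jg_j\le0$. Hence
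$$d(x_i,z)\le r(x_i)+se^*\quad\text{for all }i.\tag{2}$$
With $r_{\min}=\min_i r(x_i)$, it follows that $R:=d(o,z)\le2r_{\min}+se^*$.

Call a test point $x'$ *bad* if $d(x',z)>(2-\varepsilon)r(x')$, and let $N$ be the number of bad test points. Since $d(x',z)\le r(x')+R$, the expected cost of $z$ is at most
$$2-\varepsilon+\mathbb E[RN]/s.\tag{3}$$

*Step 2: few test points of a given radius are bad.* Condition on everything except the coins. Let $r_l=(1+\varepsilon/2)^l$ for $l\in\mathbb Z$, and let *layer* $l$ consist of the draws with $r_l\le r(x)<r_{l+1}$. Call the layer *clean* if $se^*\le\varepsilon r_l/2$. None of this depends on the coins.

Each $y\in X$ partially labels a clean layer. It assigns 0 to $x$ if $d(x,y)\le(1+\varepsilon)r_l$, and 1 if $d(x,y)\ge(2-\varepsilon)r_l$. Any two draws in the layer are at distance at least $2r_l-e^*\ge(2-\varepsilon)r_l$. A shattered set of size $k$ would therefore give a shattered $k$-star. By Fact A, $\exp(O(k\log^2s))$ completions suffice for the layer.

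By (2), $z$ assigns 0 to all sampled points in the layer. It assigns 1 to all bad test points there. If there are at least $t$ of these, then some completion has at least $t$ ones, all on test points. For a fixed completion this has probability at most $2^{-t}$.

There are at most $2s$ nonempty layers. By a union bound, the largest number of bad test points in a clean layer has conditional expectation $O(k\log^2s)$.

*Step 3: only a few layers matter.* Let $\mathcal E$ be the event $r_{\min}>4kse^*$. Outside $\mathcal E$ we have $R\le9kse^*$, which contributes at most $18ks^3\Delta$ to (3).

On $\mathcal E$ we have $R\le2.1\,r_{\min}$. A bad test point satisfies $(1-\varepsilon)r(x')<R$, so $r(x')<3r_{\min}$. The interval $[r_{\min},3r_{\min}]$ meets $O(k)$ layers, and all are clean.

It remains to count test points of radius below $r_{\min}$. If there are at least $t$ of them, then the $t$ draws of smallest radius are all test points. This has conditional probability at most $2^{-t}$. Altogether, the conditional expectation of $N\mathbf 1_{\mathcal E}$ is $O(k^2\log^2s)$.

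Finally, $r_{\min}\le r(x_1)+r(x_1')$, which does not depend on the coins and has mean 2. So $\mathcal E$ contributes $O(k^2\log^2s/s)$ to (3). For $s=\lceil Ck^3\log^2k\rceil$ with $C$ large, this is at most $\varepsilon/2$, which proves (1). ∎

### 3.3 Examples

**Proposition 5.** *The following spaces, and all their subsets, have star dimension at most:*

1. *$10$, for spaces of negative type, including $L_1$ and Hilbert space;*
2. *$O(1/\mu)$, for normed spaces in which $\|a\|,\|b\|\le1$ and $\|a-b\|\ge\frac12$ imply $\|\frac{a+b}2\|\le1-\mu$, where $0<\mu\le1$;*
3. *$O(\log\lambda)$, if every ball is covered by $\lambda\ge2$ balls of half its radius;*
4. *$2\kappa(G)$, for the continuous network on $G$ with any edge lengths.*

*Proof.* Take a shattered $2h$-star at scale 1, with $h\ge5$ and $\varepsilon=\frac1{2h}$. Keep the first $h$ leaves and the $2^h$ centers $z_A$ with $A\supseteq[h]$. Each of these centers is within $1+\varepsilon$ of each of these leaves. The centers are pairwise at least $1-2\varepsilon$ apart.

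(1) For independent uniform leaves $x,x'$ and centers $z,z'$, negative type gives $\mathbb E\,d(x,x')+\mathbb E\,d(z,z')\le2\,\mathbb E\,d(x,z)$. For $h=5$ the left side is at least $\frac45\cdot1.9+\frac{31}{32}\cdot0.8>2.2$, while the right side is at most $2.2$.

(2) The midpoint of two centers is within $(1+\varepsilon)(1-\mu)$ of both $x_1$ and $x_2$. Thus $2-\varepsilon\le2(1+\varepsilon)(1-\mu)$, which gives $2\mu\le3\varepsilon$.

(3) The centers lie in a ball of radius $1.1$ and are at least $0.8$ apart, so $2^h\le\lambda^2$.

(4) Fix a shortest path from each leaf to each center. Cut it at distance $1-2\varepsilon$ from the leaf, and put the cut point in the second part.

The first parts at $x_i$ form a connected set inside the open ball of radius $1-2\varepsilon$ around $x_i$. These balls are disjoint. The second parts avoid all of them, because a path from $x_i$ stays at distance at least $(2-\varepsilon)-(1+\varepsilon)$ from every other leaf.

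The second parts at a center $z$ form a connected set within $3\varepsilon$ of $z$. These sets are disjoint, since $6\varepsilon<1-2\varepsilon$. Hence $K_{h,2^h}$ is a minor of a subdivision of $G$. Its minimum degree is at least 3, so it is also a minor of $G$. ∎

## 4 Spaces with Large Stars

Choosing an agent's own location acts like a payment to her, but the total probability available for such payments is 1. We therefore embed many independent voting problems in one instance. Most of them must then be solved almost without payments.

### 4.1 From Voting to Facility Location

Let $B$ be a finite set of alternatives and $\Theta\subseteq[0,1]^B$ a finite set of utility vectors. A *rule* maps $\Theta^m$ to lotteries over $B$. It is *$\eta$-strategyproof* if no voter can gain more than $\eta$ by misreporting. A profile is *$\delta$-agreeable* if some alternative has utility at least $1-\delta$ for all $m$ voters.

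**Definition 3.** The triple $(B,\Theta,m)$ is a *$(\delta,\theta,\eta)$-gadget* if every $\eta$-strategyproof rule gives average utility at most $\theta$ on some $\delta$-agreeable profile.

Throughout, $0<\delta\le\frac1{10}$ and $0<\eta\le1$.

**Lemma 6.** *Take a $(\delta,\theta,\eta)$-gadget, numbers $H\in[2,3]$ and $\zeta\in[0,1]$, and $L=\lceil800|\Theta|^m/(\delta^4\eta^2)\rceil$. Let $Y$ be a metric space whose points are $t_{j,u}$ for $(j,u)\in[L]\times\Theta$ and $z_b$ for $b\in B^L$. Suppose distinct $t$-points are at distance $2+\zeta$, and*
$$d(t_{j,u},z_b)=H+\zeta-(H-1)\,u(b_j).$$
*Then every strategyproof mechanism for $mL$ agents on $Y$ has ratio at least*
$$\frac{\min\{2,\ H-(H-1)\theta\}-7\delta}{1+\zeta+4\delta}.$$

*Proof.* The $\eta$-strategyproof rules form a polytope. By the minimax theorem, there is a distribution $\pi_0$ on $\delta$-agreeable profiles under which each of them has expected average utility at most $\theta$. Let $\pi$ draw from $\pi_0$ with probability $1-\delta$, and uniformly from $\Theta^m$ otherwise.

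Split the agents into $L$ blocks of size $m$, and draw a profile from $\pi$ independently for each block. A voter of type $u$ in block $j$ is located at $t_{j,u}$. Choosing each $b_j$ separately shows that the expected optimum per agent is at most $1+\zeta+4\delta$.

Fix a strategyproof mechanism. Conditional on block $j$ reporting $\omega\in\Theta^m$, define:

- $q_j(\omega)$, the probability that the facility is at a $z$-point;
- $x_j(\omega)\in\mathbb R^B$, whose entry $c$ is the probability of a point $z_b$ with $b_j=c$;
- $\mu_j(\omega)$, the probability of a point $t_{j,v}$ with $v\in\Theta$.

An agent of true type $u$ in this block has expected cost
$$2+\zeta+(H-2)\,q_j(\omega)-(H-1)\,u\cdot x_j(\omega)-\mathrm{err},\qquad0\le\mathrm{err}\le3\mu_j(\omega).\tag{4}$$

We have $\sum_j\mathbb E\,\mu_j\le1$. The $q_j$ are conditional expectations of one $[0,1]$-valued variable, given independent blocks. They thus have a common mean $q$, and by orthogonality $\sum_j\operatorname{Var}q_j\le1$.

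Call block $j$ *typical* if $\mathbb E\,\mu_j+\operatorname{Var}q_j\le2/(\delta L)$. At most $\delta L$ blocks are not typical. Every $\omega$ has probability at least $\delta|\Theta|^{-m}$, so in a typical block
$$\mu_j(\omega)\le\tau\quad\text{and}\quad|q_j(\omega)-q|\le\tau\quad\text{for all }\omega,\qquad\text{where }\tau=\delta\eta/20.$$

We claim that in a typical block the expected average of $u\cdot x_j$ is at most $q\theta+2\delta$. This is clear if $q<\delta$. Otherwise $y=x_j/q_j$ is a rule, and $\|qy-x_j\|_1\le\tau$. By (4) and strategyproofness, a misreport raises $u\cdot x_j$ by at most $5\tau$. It therefore raises $u\cdot y$ by at most $7\tau/q\le\eta$. So $y$ has expected average utility at most $\theta+\delta$ under $\pi$, and the claim follows.

By (4), the expected cost per agent in a typical block is at least
$$2+q\big(H-2-(H-1)\theta\big)-5\delta\ \ge\ \min\{2,\ H-(H-1)\theta\}-5\delta.$$
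The other blocks lower the overall average by at most $2\delta$. Comparing with the expected optimum completes the proof. ∎

### 4.2 A Gadget with Almost Binary Utilities

A star only provides distances that are near or far, and we may change them only slightly. We thus need a gadget whose utilities are all close to 0 or 1. Let $\mathcal U(B)=(\{0\}\cup[1-\delta,1])^B$, and let $e_c$ be the indicator vector of alternative $c$.

**Lemma 7.** *For every $\delta$ there are $\eta>0$ and a $(\delta,\delta,\eta)$-gadget with $\Theta\subseteq\mathcal U(B)$.*

*Proof.* Fix $m>1/\delta$ and suppose there is no such gadget. Call a rule on all of $\mathcal U(B)^m$ *successful* if it is exactly strategyproof and gives average utility at least $\delta$ on every $\delta$-agreeable profile. Each of these constraints is closed and involves at most two profiles. By assumption, any finitely many of them can be met to any accuracy. By compactness, a successful rule exists for every finite $B$.

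*Step 1: extracting a unanimous rule.* We use a blocking argument in the spirit of James [13]. For $T\ge2$, let $B$ be the leaves of $T$ disjoint complete $(m+1)$-ary trees of depth $T+1$. Let $y$ be successful on $B$.

For $S\subseteq B$, let $\Phi(S)$ be the probability of $S$ when all voters report $\mathbf 1_S$. Switching voters to $\mathbf 1_S$ one at a time shows that no profile gives $S$ a higher probability.

Choose a tree that has probability at most $1/T$ at some profile. Identify its nodes with their sets of leaves. Some internal node $S$ has children $S_0,\dots,S_m$ with $\Phi(S_c)\ge\Phi(S)-1/T$ for all $c$. Otherwise $\Phi$ would drop by more than 1 along a path.

Let $S_*=B\setminus S$, and restrict $y$ to utilities that are constant on each of $S_0,\dots,S_m,S_*$. This gives a successful rule on $B'=\{0,\dots,m,*\}$ with three properties:

- the set $\{0,\dots,m\}$ always has probability at most $\Phi(S)$;
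- each $c\le m$ has probability at least $\Phi(S)-1/T$ when all report $e_c$;
- $*$ has probability at least $1-1/T$ when all report $e_*$.

Take a joint cluster point of these rules and the numbers $\Phi(S)$ as $T\to\infty$. We obtain a successful rule of the form $(1-\varphi)e_*+\varphi g$. Here $\varphi\ge\delta$, by success at $(e_0,\dots,e_0)$. The rule $g$ is strategyproof, and selects each alternative of $B'$ with certainty at some profile.

Starting from such a profile, switch the voters one at a time to any types that have this alternative as their unique best. Strategyproofness keeps the outcome fixed. So $g$ is unanimous in the sense of Fact B.

*Step 2: $g$ ignores a compromise.* Call a type *mild* if it has maximum 1, minimum $1-\delta$ and a unique best alternative. Mild types are an affine image of the domain in Fact B. Hence on mild profiles $g$ is a random dictatorship with some weights $\lambda_i$.

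Let $u_i=e_i+(1-\delta)e_0$ for $i\in[m]$. We show by induction on $i$ that the same formula holds when voters $1,\dots,i$ report $u_1,\dots,u_i$ and the rest are mild.

Fix the voters other than $i$, and let $w$ be their contribution to the formula, a vector of mass $1-\lambda_i$. Let $x$ be the outcome when $i$ reports $u_i$. By strategyproofness and the induction hypothesis, every mild $v$ satisfies $v\cdot x\le v\cdot w+\lambda_i$. Letting $v\to\mathbf 1-\delta e_c$ gives $x_c\ge w_c$ for each $c$.

Thus $x-w$ is nonnegative and has mass $\lambda_i$. A mild report would put all of this mass on alternative $i$, the unique best of $u_i$. Strategyproofness forces $x=w+\lambda_ie_i$, which completes the induction.

The profile $(u_1,\dots,u_m)$ is $\delta$-agreeable, yet our successful rule gives it average utility $\varphi/m<\delta$. This is a contradiction. ∎

### 4.3 Proof of Theorem 1

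We first make the far distances in a star almost equal.

**Lemma 8.** *Suppose members of $\mathcal C$ contain shattered $k$-stars for every $k$. For all $\ell$ and $\delta$, there are $H\in[2,3]$ and, in some rescaled member, points $x_1,\dots,x_\ell$ and $(z_A)_{A\subseteq[\ell]}$ with the following distances, up to additive error $\delta$:*
$$d(x_i,x_j)=2\ \ (i\ne j),\qquad d(x_i,z_A)=1\ \ (i\in A),\qquad d(x_i,z_A)=H\ \ (i\notin A).$$

*Proof.* Take a shattered $k$-star at scale 1 with $\varepsilon=1/k\le\delta/4$. Keep the centers with $|A|\ge2$. By the triangle inequality, distances between leaves lie in $[2-\varepsilon,2+2\varepsilon]$, near distances lie in $[1-2\varepsilon,1+\varepsilon]$, and far distances lie in $[2-\varepsilon,3+3\varepsilon]$.

Cover the last range by $O(1/\delta)$ intervals of radius $\delta$ with midpoints in $[2,3]$. For each interval $I$, a center $z_A$ defines a partial labeling: 0 on $A$, and 1 on the leaves whose distance from $z_A$ is in $I$. It suffices that one of these families shatters $\ell$ leaves.

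If none does, apply Fact A to each family. A set $A$ is the intersection of the zero sets of its completions, one for each interval. Thus $2^k-k-1\le\exp(O(\ell\log^2k/\delta))$, which is false for large $k$. ∎

**(c) implies (a) and (b).** We may assume $k\ge10$. If $\varepsilon\le\frac1{4k}$, a shattered $2k$-star in an $\varepsilon$-perturbed subspace yields a shattered $k$-star in the original metric. So all such subspaces have star dimension at most $2k$. Theorem 4 now gives (a), after decreasing $\varepsilon$ if needed. It also gives (b), since SM is an $s$-sample rule.

**(b) implies (c).** Suppose (c) fails. Take a shattered $k$-star at scale 1 with $k=n^2$. Let $Y$ consist of its leaves and the centers with $|A|=n$. Place $n$ agents on a uniformly random set of $n$ leaves, so that $OPT\le n(1+\frac1k)$.

Given $s$ samples, each unsampled agent is uniform over at least $k-s$ leaves. Each point of $Y$ is closer than $2-\frac1k$ to at most $n$ leaves. Any $s$-sample rule therefore has expected social cost at least
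$$(n-s)\Big(1-\frac n{k-s}\Big)\Big(2-\frac1k\Big).$$
The resulting lower bound on its ratio tends to 2 as $n$ grows.

**(a) implies (c).** Suppose (c) fails. Take the gadget of Lemma 7, and add all vectors $e_c$ to $\Theta$. It remains a gadget. Choose $L$ as in Lemma 6, and apply Lemma 8 with leaves $t_{j,u}$ indexed by $[L]\times\Theta$.

For $b\in B^L$, let $z_b$ be the center of the set $\{(j,u):u(b_j)>0\}$. These sets are distinct. Let $Y$ consist of the leaves and these centers. Distinct points of $Y$ are at least $\frac12$ apart.

For distinct points, define
$$d_0(t,t')=2,\qquad d_0(t_{j,u},z_b)=H-(H-1)u(b_j),\qquad d_0(z_b,z_{b'})=d(z_b,z_{b'}),$$
and put $d'=d_0+9\delta$. Since $|d_0-d|\le3\delta$, the difference $d'-d$ takes values in $[6\delta,12\delta]$ on distinct points. Any symmetric function with this property is a metric. Hence $d'$ is a metric, and $d\le d'\le(1+24\delta)d$.

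By Lemma 6 with $\zeta=9\delta$, every strategyproof mechanism for $mL$ agents on $(Y,d')$ has ratio at least $(2-9\delta)/(1+13\delta)$. Letting $\delta\to0$ shows that (a) fails. ∎

## 5 Graphs

Lemma 7 gives no bound on the size of the gadget. When we can choose edge lengths, we may take $H=3$ and use arbitrary utilities. Two voters then suffice, and the gadget can be made small.

**Lemma 9.** *For every $\delta$ there is a $(\delta,\frac12+\delta,\eta)$-gadget with $m=2$ in which $|B|$, $|\Theta|$ and $1/\eta$ are at most $\delta^{-O(1)}$.*

The proof is in Appendix A.

*Proof of Theorem 2.* The first inequality follows from Theorem 4 and Proposition 5(4).

For the second, take the gadget of Lemma 9 and the corresponding $L=\delta^{-O(1)}$. Form a graph $\Gamma$ in which the points $t_{j,u}$ are pairwise joined by edges of length 2, and each $t_{j,u}$ is joined to each $z_b$ by an edge of length $3-2u(b_j)\in[1,3]$. Every edge is a shortest path. Lemma 6 with $H=3$ and $\zeta=0$ gives a lower bound of $(2-9\delta)/(1+4\delta)\ge2-17\delta$ on $\Gamma$.

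Contracting a matching shows that $\Gamma$ is a minor of $K_{h,2^h}$ whenever $h\ge L|\Theta|$ and $2^h\ge L|\Theta|+|B|^L$. Thus $\Gamma$ is a minor of $G$ once $\kappa(G)\ge\delta^{-C'}$, for an absolute constant $C'$.

As $G$ is connected, we can enlarge the branch sets until they partition its vertices. Give each edge between two branch sets the corresponding distance in $\Gamma$, and give all other edges length $\tau>0$. As $\tau\to0$, distances in $G$ converge to the distances between branch sets in $\Gamma$.

Optimal mechanisms for $2L$ agents have a convergent subsequence. The limit induces a strategyproof mechanism on $\Gamma$ with ratio at most $\rho(G)$. Hence $\rho(G)\ge2-17\delta$. Take $\delta=\kappa(G)^{-1/C'}$, and increase $C$ to cover the case where this exceeds $\frac1{10}$. ∎

The graph $K_{h,2^h}$ has treewidth $h$, and both its genus and its number of vertices are $2^{\Theta(h)}$. Theorem 2 therefore gives the last three rows of Table 1. Since $K_{h,2^h}$ has a $K_h$ minor, it also follows that $\rho$ is bounded away from 2 on a class of connected graphs exactly when the class excludes some minor.

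## 6 Discussion

| Domain | Gap below 2, for all $n$ |
|---|---|
| Negative type (e.g., Hamming, Kendall tau) | $\Omega(1)$ |
| Closed subsets of $\ell_p^d$, fixed $1\le p<\infty$ | $\Omega(1)$, uniformly in $d$ |
| Any $d$-dimensional norm | $\Omega(d^{-12})$ |
| Star dimension $k$ | $\Omega(k^{-12})$ |
| Worst graph of treewidth at most $w$ | $w^{-\Theta(1)}$ |
| Worst graph of genus at most $g$ | $(\log g)^{-\Theta(1)}$ |
| Worst graph on $N$ vertices | $(\log N)^{-\Theta(1)}$ |

**Table 1.** The first four rows are guarantees of SM on proper spaces. The last three give the optimal gap as the parameter grows, with locations on vertices and worst-case edge lengths.

Strategyproofness and sampling look like unrelated restrictions. Theorem 1 shows that they permit a robust improvement over RD on the same classes of spaces. To obtain such an improvement in a new domain, it is enough to rule out large shattered stars. No further incentive argument is needed.

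Our results have two limitations. First, the negative part of Theorem 1 concerns perturbed finite subspaces. It does not determine the optimal ratio in a fixed, unperturbed space that contains large stars. Second, the gaps we guarantee are small, and the specialized mechanisms for circles and Euclidean spaces remain much better there.

We leave open the right exponent in Theorem 2, and whether the robust gap is always bounded above by an inverse polynomial in the star dimension.

## A The Two-Voter Gadget

Barberà et al. [5] showed that sufficiently smooth strategyproof rules split into terms that each depend on one voter. We need a quantitative substitute that assumes no smoothness. Roughly, it says that $y(u,v)+y(-u,v)$ splits in this way.

### A.1 Approximate Separability

Let $\alpha,\beta$ be independent standard Gaussians in $\mathbb R^4$. Let $\mathcal L=\alpha\cdot\nabla-\sum_i\partial_i^2$ be the operator that multiplies the Hermite component of degree $p$ by $p$. Norms of functions are Gaussian $L^2$ norms.

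**Lemma 10.** *Let $\xi:\mathbb R^4\times\mathbb R^4\to[-1,1]^4$ depend on each argument through a finite measurable partition. Suppose that for all $a,a',b,b'$,*
$$a\cdot\xi(a',b)\le a\cdot\xi(a,b)+6\eta|a|,\qquad b\cdot\xi(a,b')\le b\cdot\xi(a,b)+6\eta|b|.$$
*Let $f,g$ be smooth and compactly supported, with Gaussian mean zero, and let $f$ be even. Then*
$$\big|\mathbb E[\xi(\alpha,\beta)f(\alpha)g(\beta)]\big|\le O(\eta^{1/4})\,\|\mathcal L^3f\|\,\|\mathcal Lg\|.$$

*Proof.* Let $U(a,b)=\max_{a'}a\cdot\xi(a',b)$ and $\xi^1=\nabla_aU$. Then $\xi^1$ is bounded and invariant under positive scaling of $a$. The vector $\xi(a,b)$ is a subgradient of $U(\cdot,b)$ at $a$, up to error $6\eta|a|$. So for a unit vector $e$ and $0<t\le1$, almost everywhere,
$$t\,|e\cdot(\xi-\xi^1)|\le U(a+te,b)+U(a-te,b)-2U(a,b)+6\eta|a|.$$
The second difference has expectation $O(t^2)$: move it onto the Gaussian density and use $|U|\le2|a|$. Taking $t=\sqrt\eta$ and using boundedness gives $\|\xi-\xi^1\|\le\sigma$, where $\sigma=O(\eta^{1/4})$. The analogous gradient $\xi^2$ in the second argument satisfies the same bound.

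For a bounded vector-valued function $F$, put $\tilde F(a,b)=\mathbb E\,F(a+\alpha,b+\beta)$ and
$$T_{p,q}(F)=\nabla_a^p\nabla_b^q\tilde F(0,0)/\sqrt{p!\,q!}.$$
This tensor has one output index, $p$ indices for $a$, and $q$ indices for $b$. Its Euclidean norm equals the norm of the Hermite component of $F$ of bidegree $(p,q)$. Write $n_{p,q}=\|T_{p,q}(\xi)\|$.

Scale invariance gives $\mathbb E\,\xi^1(\lambda a+\lambda\alpha,b+\beta)=\tilde\xi^1(a,b)$ for $\lambda>0$. Differentiating at $\lambda=1$ yields $(a\cdot\nabla_a+\sum_i\partial_{a_i}^2)\tilde\xi^1=0$. Differentiating this at the origin yields
$$\operatorname{tr}_aT_{p+2,q}(\xi^1)=-\theta_pT_{p,q}(\xi^1),\qquad\theta_p=\frac p{\sqrt{(p+1)(p+2)}},\tag{5}$$
where $\operatorname{tr}_a$ contracts two $a$-indices. The analogous identity holds for $\xi^2$.

Let $T=T_{p+2,q+2}(\xi)$. Since $\xi^1$ is a gradient in $a$, its tensors are unchanged when the output index is swapped with an $a$-index. Such a swap therefore moves $T$ by at most $2\sigma$. The same holds for $b$-indices, using $\xi^2$.

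Six such swaps exchange two $a$-indices with two $b$-indices. Hence $\|\operatorname{tr}_aT\|$ and $\|\operatorname{tr}_bT\|$ differ by $O(\sigma)$. By (5) and its analogue,
$$\theta_q\,n_{p+2,q}\le\theta_p\,n_{p,q+2}+O(\sigma).$$
Since $\theta_q\ge q/(q+2)$, we get
$$q\,n_{p+2,q}\le\theta_p\,(q+2)\,n_{p,q+2}+O((q+2)\sigma).$$
Iterate down to $p=0$, using $\theta_p\le1$ and $\theta_0=0$. For even $p\ge2$ and all $q\ge1$, this gives $q\,n_{p,q}=O(p(p+q)\sigma)$. Thus $n_{p,q}=O(p^2\sigma)$.

These are the only bidegrees present in $f(\alpha)g(\beta)$. Writing $f_p,g_q$ for Hermite components, the expectation in the lemma has norm at most
$$O(\sigma)\sum_{p\ge2}p^2\|f_p\|\sum_{q\ge1}\|g_q\|\le O(\sigma)\,\|\mathcal L^3f\|\,\|\mathcal Lg\|,$$
by Cauchy–Schwarz. ∎

### A.2 Proof of Lemma 9

We use utilities in $[-1,1]$ and rescale at the end. Let $M=\lceil1/\delta\rceil$, $B=[M]^3$ and $\eta=\delta^{132}$. For $c\in B$, define
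$$P=\{b:b_1=c_1\},\qquad R=\{b:b_1=c_1,\ b_2=c_2\},\qquad Q=\{b:b_3=c_3\},$$
so that $R\cap Q=\{c\}$. Put $\bar u=2\cdot\mathbf 1_R-\mathbf 1$, $\bar u'=\mathbf 1_P$ and $\bar v=2\cdot\mathbf 1_Q-\mathbf 1$. Let $J:\mathbb R^4\to\mathbb R^B$ have columns $\bar u,\bar u',\bar v,e_c$.

The set $\Theta$ contains $\mathbf 0$ and $\mathbf 1$. For every $c$, it also contains $\bar u,\bar u',\bar v$ and an $\eta$-net of the $\ell_\infty$ unit sphere in the range of $J$. Thus $|\Theta|=O(M^3\eta^{-4})$.

For $w\ne0$ in the range of $J$, let $[w]$ be the nearest element of $\Theta$ to $w/\|w\|_\infty$, with ties broken in a fixed order. Let $[0]=\mathbf 0$. Fix an $\eta$-strategyproof rule $y$. For a voter with utility $w$, the report $[w]$ is optimal up to $3\eta\|w\|_\infty$.

Let $Z,Z'$ be independent, with a fixed smooth density supported in the unit $\ell_1$ ball of $\mathbb R^4$. Set $\nu=\delta^2JZ$ and $\nu'=\delta^2JZ'$, and define
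$$u=\bar u-\delta e_c+\nu,\qquad u'=\bar u'-\delta e_c+\nu,\qquad v=\bar v-\delta e_c+\nu',\qquad v'=-\delta e_c+\nu'.$$

*Applying separability.* Lemma 10 applies to $\xi(a,b)=J^{\mathsf T}y([Ja],[Jb])$, whose last coordinate is $y_c$. Consider the densities, relative to Gaussian measure, of the coefficient vectors of the random utilities above. Let $f$ be the sum of the densities for $\pm u$ minus those for $\pm u'$. Let $g$ be the density for $v$ minus that for $v'$.

These are bumps of width $\delta^2$ in a bounded part of $\mathbb R^4$, so $\|\mathcal L^3f\|=O(\delta^{-20})$ and $\|\mathcal Lg\|=O(\delta^{-12})$. The error in Lemma 10 is thus $O(\delta)$. Dropping three nonnegative terms gives
$$\mathbb E\,y_c([u],[v])\le\mathbb E\big[y_c([u],[v'])+y_c([-u],[v'])+y_c([u'],[v])+y_c([-u'],[v])\big]+O(\delta).\tag{6}$$

*Hiding $c$.* Suppose $w$ is in the range of $J$, $\|w\|_\infty\le2$, and $\|w-(\bar w-h)\|_\infty\le\delta^2$ for some $\bar w\in\Theta$ and some vector $h$. Fix the other voter's report. Adding the two incentive constraints between $[w]$ and $\bar w$ gives
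$$h\cdot y([w])\le h\cdot y(\bar w)+O(\delta^2).$$
We use this in three ways.

- With $h=\delta e_c$, we may replace $[u],[u'],[v],[v']$ by $\bar u,\bar u',\bar v,\mathbf 0$, respectively. Each replacement lowers $y_c$ by at most $O(\delta)$.
- With $h=2\cdot\mathbf 1_R-\delta e_c$, we get $y_c([-u])\le2\,\mathbf 1_R\cdot y(\mathbf 1)+O(\delta)$.
- With $h=\mathbf 1_P-\delta e_c$, we get $y_c([-u'])\le2\,\mathbf 1_P\cdot y(\mathbf 0)+O(\delta)$.

Replace the second voter's report first, and then the first voter's. The right side of (6) is then at most
$$y_c(\bar u,\mathbf 0)+2\,\mathbf 1_R\cdot y(\mathbf 1,\mathbf 0)+y_c(\bar u',\bar v)+2\,\mathbf 1_P\cdot y(\mathbf 0,\bar v)+O(\delta).$$
These four profiles do not depend on $c_3$, $c_1$, $c_2$ and $c_1$, respectively. For uniformly random $c$, the expression therefore has mean at most $6/M+O(\delta)=O(\delta)$.

It follows that $y_c([u],[v])=O(\delta)$ for some $c$ and some values of $Z,Z'$. The types $[u],[v]$ are within $O(\delta)$ of $\bar u,\bar v$, so both value $c$ at $1-O(\delta)$. Since $\bar u+\bar v\le2e_c$, their total utility under $y$ is at most $O(\delta)$.

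Finally, map each utility vector $w$ to $(\mathbf 1+w)/2$. This gives an $(O(\delta),\frac12+O(\delta),\eta/2)$-gadget. Running the construction with $\delta$ divided by a sufficiently large constant proves the lemma. ∎
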